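# ON THE CORE OF A TIGHTER LOWER BOUND NETWORK DESIGN GAME

Claude

*Autonomous unpublished manuscript*

**Abstract** The directed network design game can have an empty core. Kubo and Kasugai found a core vector for the game in which the costs are replaced by Lagrangean lower bounds, but gave no guarantee on the part of the true cost that it collects. We construct a lower bound game that dominates theirs on every coalition, give a core vector for it, and prove that it is within a factor $O(w+\log r+\log\log n)$ of the true game. Here $n$ is the number of nodes, $w$ is the treewidth, and $r$ is the number of routing cost vectors up to scaling. No stable allocation can avoid the terms $w$ and $\log r$. The core vector is computable in polynomial time when $w$ and $r$ are fixed and the routing cost vectors are multiples of polynomially bounded integer vectors. On such instances the Lagrangean bound can be too small by a factor $\Omega(\log n/\log\log n)$. For planar networks with one destination, under the same assumptions on the routing costs, we prove the existence of a stable allocation that collects an $\Omega(1/\log\log n)$ fraction of the cost.

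## 1 Introduction

In the network design game, the nodes of a directed graph send commodities to one another. They share the fixed costs of building arcs and the variable costs of routing along them. The game contains the Steiner tree, Steiner forest and location games. An allocation is *stable* if it charges no coalition more than the coalition would pay on its own. A stable allocation need not be able to cover the whole cost [21], so we ask how much it can cover.

Kubo and Kasugai [17] replaced the cost of each coalition by a Lagrangean lower bound and derived a core vector of the resulting game from optimal multipliers. Their theorem is in the line of Owen [23] and Tamir [24]. The relation between relaxations and stable allocations was developed further in [3], [14] and [20]. However, the Lagrangean bound equals the value of the flow relaxation, which can fall short of the true cost by a polynomial factor [19].

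The best general guarantee comes from set covering. Since the cost function is subadditive, some stable allocation collects a $1/(1+\ln n)$ fraction of the cost [9], [22]. This argument gives no efficient way to find the allocation. For undirected networks without routing costs one half can be collected [16]; for the undirected flow relaxation with routing costs, see [13]. For structured directed networks the known rounding and approximation results lose a logarithmic factor or more. In planar digraphs with $k$ commodities, directed Steiner tree has an $O(\log k)$-approximation [11] and a flow relaxation with gap $O(\log^2 k)$ [8]. Polylogarithmic approximations are known there for directed Steiner forest [6] and in the presence of routing costs [7]. We know of no sublogarithmic guarantee for the directed game on networks of arbitrary fixed treewidth, or on planar networks with one destination.

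We obtain such guarantees. Suppose that every routing cost vector is a multiple of one of $r$ integer vectors with entries at most $U$.

- Theorem 1 strengthens the theorem of [17]. It gives a core vector of a lower bound game that dominates the Lagrangean game and is within a factor $O(w+\log r+\log\log n)$ of the true game, for any set of commodities. For fixed $w$ and $r$ and polynomially bounded $U$, the vector is computable in polynomial time.
- Theorem 2 concerns planar networks with $s$ destinations. It shows that the best stable allocation is within a factor $O(\log(rs)+\log\log(nU))$ of the cost. This is an existence result only.

Both proofs oversample a fractional solution slightly and then repair the rare failures. This idea comes from the theory of $\varepsilon$-nets [1], [5]. The main step here is to confine each repair to one piece of the network while losing only a constant part of each commodity's fractional service. We also use linear programs built on dynamic programming over a tree decomposition, as in [4], a simple case of the tree shortcuts of [10] and [18], and the shortest path separators of [25] and [11].

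Section 2 defines the game and collects the tools. Section 3 treats the new lower bound game, and Section 4 treats planar networks. Section 5 compares the bounds on examples, and Section 6 concludes.

## 2 Problem Definition and Preliminaries

Let $G=(N,A)$ be a directed graph with $n\ge4$ nodes and at most one arc for each ordered pair. Let $K\subseteq N\times N$ be the set of commodities. Commodity $k$ goes from $O(k)$ to a different node $D(k)$, which is reachable from $O(k)$. Arc $a$ has a fixed cost $F_a$ and a routing cost $d^k_a$ for each $k$. All costs are nonnegative rationals, and $F(Y)=\sum_{a\in Y}F_a$.

We write $d^k=\omega_k\ell_k$, where $\omega_k\ge0$ and $\ell_k$ belongs to a set $\mathcal L$ of $r$ length functions $A\to\{0,1,\dots,U\}$, with $U\ge1$. Every instance has this form with $r\le|K|$. If the routing cost is volume times a unit cost of the arc, then $r=1$. For $Y\subseteq A$ and $X,X'\subseteq N$, let $\operatorname{dist}^\ell_Y(X,X')$ be the least $\ell$-length of a directed path in $Y$ from $X$ to $X'$. It is $0$ if the sets meet and $\infty$ if there is no path.

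The players are the nodes, and $K(S)=\{k\in K\mid O(k)\in S\}$. Our proofs use only that each commodity has one owner, so they apply equally when receivers pay. The cost of a coalition $S$ is

$$(1)\qquad c(S)=\min_Y\Big\{F(Y)+\sum_{k\in K(S)}\omega_k\operatorname{dist}^{\ell_k}_Y(O(k),D(k))\Big\},$$

where $Y$ ranges over the arc sets that contain a path for each $k\in K(S)$.

**Definition 1** A vector $x$ is *stable* for a game $(N;c')$ if $x(S):=\sum_{i\in S}x_i\le c'(S)$ for all $S\subseteq N$. It is in the *core* if also $x(N)=c'(N)$. The game is *totally balanced* if its restriction to every coalition has a nonempty core.

A core vector of a game $c'\le c$ is stable for $c$. The largest totally balanced game below $c$ is

$$(2)\qquad c^*(S)=\max\{x(S)\mid x(T)\le c(T)\ \ \forall T\subseteq S\}=\min\Big\{\sum_{T\subseteq S}\lambda_Tc(T)\ \Big|\ \lambda\ge0,\ \sum_{T\ni i}\lambda_T=1\ \ \forall i\in S\Big\}.$$

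The second equality is linear programming duality.

The Lagrangean bound $\bar c$ of [17] is obtained by dualizing flow conservation. Formulas (11) and (12) of that paper then optimize, for each arc, over a set whose convex hull is $0\le f^k_a\le y_a\le1$. A Lagrangean dual has the same value as the program in which the retained constraints are replaced by their convex hull [12]. The bound $y_a\le1$ is redundant there, so

$$(3)\qquad \bar c(S)=\min\Big\{\sum_aF_ay_a+\sum_{k\in K(S)}\sum_ad^k_af^k_a\ \Big|\ f^k\text{ is a unit }O(k)\text{–}D(k)\text{ flow},\ 0\le f^k\le y\Big\}.$$

**Sampling.** Consider a finite family of arc sets $Y$ with weights $\lambda_Y\ge0$. We write $\lambda[P]$ for the total weight of the members with property $P$, and put

$$\Phi(A')=\sum_Y\lambda_YF(Y\cap A'),\qquad \Phi=\Phi(A).$$

A *sample at rate* $\theta$ is the union of members chosen independently, each with probability $\min\{1,\theta\lambda_Y\}$. Its expected fixed cost is at most $\theta\Phi$. The probability that no member of a given subfamily of weight at least $\delta$ is chosen is at most $e^{-\theta\delta}$.

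**Lemma 1** *Let $A'\subseteq A$, and let $\nu\ge1$ subfamilies of weight at least $\delta$ be given. There is a set $Z\subseteq A'$ with $F(Z)\le2\delta^{-1}\ln(2\nu)\,\Phi(A')$ that contains $Y\cap A'$ for some member $Y$ of each subfamily.*

Proof: Intersect $A'$ with a sample at rate $\delta^{-1}\ln(2\nu)$. With probability at least $1/2$, a member of every subfamily is chosen. Conditioning on this event at most doubles the expected cost. ■

**Tree decompositions.** A tree decomposition of $G$ is a tree with a bag $B_p\subseteq N$ at each vertex $p$. The two ends of each arc lie in a common bag, and the bags containing any given node form a nonempty subtree. Its width is the largest bag size minus one, and the treewidth $w$ is the least possible width.

A graph of treewidth $w$ has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $b=3w+3$. For fixed $w$ it can be found in polynomial time [2]. We fix such a decomposition, put a new root with an empty bag above it, and call the resulting depth $h$. Every vertex counts as its own ancestor.

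Assign each arc to one vertex whose bag contains both its ends. Let $A_p$ be the set of arcs assigned to the subtree of $p$, and let $N_p$ be the union of the bags in that subtree. The definition gives the following facts.

- (T1) If $g$ is on the tree path between $p$ and $p'$, then every path in $G$ from $B_p$ to $B_{p'}$ meets $B_g$.
- (T2) A path that starts in $N_g$ uses only arcs of $A_g$ until it first meets $B_g$. A path that ends in $N_g$ uses only arcs of $A_g$ after it last meets $B_g$.
- (T3) $\sum_p\Phi(A_p)\le(h+1)\Phi$.

## 3 Core of the Tighter Lower Bound Game

The relaxation (3) buys fractions of single arcs. Ours buys fractions of whole networks, and requires these networks to carry each commodity between a few bags on its way. We first choose these bags. We then replace distances by estimates that a dynamic program can handle. All choices are made once and do not depend on the coalition.

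**Checkpoints.** Let $q=\lceil h^{1/3}\rceil$. Let $p'$ be an ancestor of $p$, and let their depths be $i'$ and $i$. We call $p'$ a *link* of $p$ if, for some $t\in\{0,1,2\}$, the number $q^t$ divides $i'$ and $i-i'\le q^{t+1}$. A vertex has at most $3(q+1)$ links, itself included. A link of $p$ is also a link of every vertex between the two.

We can descend from a vertex to any of its descendants in three steps, each starting at a link of its endpoint. First go to the next depth divisible by $q$, then to the next depth divisible by $q^2$, and then to the target. If the target is reached early, we stay there.

For commodity $k$, choose $p_0$ and $p_6$ with $O(k)\in B_{p_0}$ and $D(k)\in B_{p_6}$, and let $p_3$ be their lowest common ancestor. Descending from $p_3$ to each of them gives vertices $p_0,\dots,p_6$, in this order on the tree path. Of any two consecutive ones, one is a link of the other. Put

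$$C_0=\{O(k)\},\qquad C_i=B_{p_i}\ \ (1\le i\le5),\qquad C_6=\{D(k)\}.$$

A *cut* of $k$ is a sequence $R=(R_0,\dots,R_6)$ with $R_i\subseteq C_i$, $R_0=C_0$ and $R_6=\emptyset$. By repeated use of (T1), every $O(k)$–$D(k)$ path visits $C_0,\dots,C_6$ in order. Hence, for every cut $R$,

$$(4)\qquad\text{every }O(k)\text{–}D(k)\text{ path has a subpath from }R_{i-1}\text{ to }C_i\setminus R_i\text{ for some }i.$$

**Distance estimates.** Let $\hat B_p$ be the union of the bags of the links of $p$. These sets again form a tree decomposition, and their size is at most $\beta=3(q+1)b$. Put $\rho=1+1/(4h+4)$. To *round* a number is to replace it by the largest element of $\{0,1,\rho,\rho^2,\dots\}\cup\{\infty\}$ that does not exceed it.

For $Y\subseteq A$ and $\ell\in\mathcal L$ we define matrices $I_p$ and $M_p$, indexed by $\hat B_p\times\hat B_p$. We regard a matrix as a complete digraph with the entries as arc lengths.

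- Going up the tree, $I_p$ consists of the rounded distances in the union of the children's matrices $I$ and the arcs of $Y$ assigned to $p$.
- At the root, $M_p=I_p$. Going down, $M_p$ consists of the rounded distances in the union of $I_p$ and the parent's matrix $M$.

A path can pass between $A_p$ and $A\setminus A_p$ only at a node in the bags of both $p$ and its parent. So without rounding, $I_p$ would give the distances in $Y\cap A_p$, and $M_p$ would give those in $Y$. Every number that occurs is $0$ or at least $1$, so one rounding loses a factor of at most $\rho$. At most $2h+1$ roundings are nested, and $\rho^{2h+1}<2$. Therefore

$$(5)\qquad \tfrac12\operatorname{dist}^\ell_Y(u,u')\le M_p(u,u')\le\operatorname{dist}^\ell_Y(u,u')\qquad\forall u,u'\in\hat B_p.$$

For a cut $R$ of $k$ and $1\le i\le6$, take the matrix $M$ for $Y$ and $\ell_k$ at the lower of $p_{i-1}$ and $p_i$. Let $\mu_i$ be its least entry from $R_{i-1}$ to $C_i\setminus R_i$, or $\infty$ if one of these sets is empty. Let $J=\lceil\log_2(nU)\rceil$. For $0\le j\le J$, let $\alpha_Y(k,j,R)$ be the number of indices $i$ with $\mu_i<2^j$.

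**The relaxation.** We define

$$(6)\qquad \hat c(S)=\min\ \sum_{Y\subseteq A}F(Y)\lambda_Y+\sum_{k\in K(S)}z_k$$

subject to the following constraints for each $k\in K(S)$:

$$(7)\qquad \sum_{a\text{ into }u}f^k_a-\sum_{a\text{ out of }u}f^k_a=\begin{cases}1&u=D(k)\\-1&u=O(k)\\0&\text{otherwise,}\end{cases}$$

$$(8)\qquad \sum_{Y\ni a}\lambda_Y\ge f^k_a\qquad\forall a\in A,$$

$$(9)\qquad \sigma_{kj}+\sum_Y\alpha_Y(k,j,R)\,\lambda_Y\ge1\qquad\text{for }0\le j\le J\text{ and every cut }R\text{ of }k,$$

$$(10)\qquad z_k\ge\sum_ad^k_af^k_a,\qquad z_k\ge\omega_k\sum_{j=0}^{J-1}2^{j-1}\sigma_{kj}.$$

All variables are nonnegative, and $\sigma_{kJ}$ is the constant $0$. One may read $\sigma_{kj}$ as the fraction of commodity $k$ that travels a length of at least $2^j$.

**Theorem 1** *Take an optimal dual solution for the grand coalition. Let $v^k_u$ be its prices for (7) and $\pi(k,j,R)$ its prices for (9), and define*

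$$(11)\qquad x_i=\sum_{O(k)=i}\Big[v^k_{D(k)}-v^k_{O(k)}+\sum_{j,R}\pi(k,j,R)\Big].$$

*(a) The vector $x$ is in the core of $(N;\hat c)$, and this game is totally balanced.*

*(b) For every coalition $S$,*

$$(12)\qquad \bar c(S)\le\hat c(S)\le c(S)\le O(w+\log r+\log\log n)\cdot\hat c(S),$$

*where the implied constant is absolute.*

*(c) If $w$ and $r$ are fixed and $U\le n^{O(1)}$, then $x$ and each value $\hat c(S)$ can be computed in polynomial time.*

The last inequality in (12) rests on the following lemma. A *request* is a triple $(\ell,X,X')$ with $\ell\in\mathcal L$, $X\subseteq B_p$ and $X'\subseteq B_{p'}$, where one of $p,p'$ is an ancestor of the other.

**Lemma 2** *For any weighted family of arc sets there is a set $Z\subseteq A$ with $F(Z)=O(w+\log r+\log\log n)\,\Phi$ such that, for every request and every real $L\ge0$,*

$$(13)\qquad \lambda[\operatorname{dist}^\ell_Y(X,X')\le L]\ge\tfrac1{12}\quad\Longrightarrow\quad\operatorname{dist}^\ell_Z(X,X')\le3L.$$

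Proof: Put $\delta=1/48$.

*Repair networks.* For each tree vertex $g$ we choose $Z_g\subseteq A_g$ such that, for every request and every $L$,

$$(14)\qquad \lambda[\operatorname{dist}^\ell_{Y\cap A_g}(X,X')\le L]\ge\delta\quad\Longrightarrow\quad\operatorname{dist}^\ell_{Z_g}(X,X')\le L.$$

For a given request, only the least $L$ that satisfies the premise matters. There are at most $r4^bn^{O(1)}$ requests. Hence Lemma 1 gives such a set with $F(Z_g)\le\kappa\,\Phi(A_g)$, where $\kappa=O(w+\log(rn))$.

*The sample.* Let $\Gamma$ be a sample at rate $\theta$. We say that $\Gamma$ *serves* a request if, for every $L$, the inequality $\lambda[\operatorname{dist}^\ell_Y(X,X')\le L]\ge\delta$ implies $\operatorname{dist}^\ell_\Gamma(X,X')\le L$. Again only the least such $L$ matters, so a request is unserved with probability at most $e^{-\theta\delta}$.

Call $p$ *good* if $\Gamma$ serves all requests, in both directions, between subsets of $B_p$ and subsets of the bag of an ancestor of $p$. Otherwise call it *bad*. There are at most $2r(h+1)4^b$ such requests. The root is always good, because its bag is empty. Put

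$$Z=\Gamma\cup\bigcup\{Z_g\mid g\text{ has a bad child}\}.$$

The tree is binary, so (T3) gives

$$\mathbb E\,F(Z)\le\theta\Phi+4r(h+1)^24^b\kappa\,e^{-\theta\delta}\,\Phi.$$

Take $\theta=\delta^{-1}\ln\big(4r(h+1)^24^b\kappa\big)=O(w+\log r+\log\log n)$. Then some outcome has $F(Z)\le(\theta+1)\Phi$.

*Every outcome satisfies (13).* Fix a request and a number $L$ satisfying the premise, and omit $\ell$ from the notation. The construction is symmetric under reversal of the arcs, so we may assume that $p'$ is an ancestor of $p$. If $p$ is good, we are done.

Otherwise let $g$ be the lowest good ancestor of $p$. It has a bad child, so $Z_g\subseteq Z$. In each $Y$ with $\operatorname{dist}_Y(X,X')\le L$, fix an $X$–$X'$ path of length at most $L$ and give it the weight $\lambda_Y$. These paths have total weight at least $4\delta$. Let

$$W=\{u\in B_g\mid\operatorname{dist}_Z(X,u)\le L\}.$$

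The paths that first meet $B_g$ outside $W$ have weight less than $\delta$. Otherwise (T2), and (14) for the request $(\ell,X,B_g\setminus W)$, would give $\operatorname{dist}_Z(X,B_g\setminus W)\le L$, contrary to the definition of $W$. We distinguish two cases.

1. $p'$ is an ancestor of $g$. By (T1) all the paths meet $B_g$, so $\lambda[\operatorname{dist}_Y(W,X')\le L]\ge\delta$. Since $g$ is good, $\operatorname{dist}_\Gamma(W,X')\le L$. Thus $\operatorname{dist}_Z(X,X')\le2L$.

2. $g$ is a proper ancestor of $p'$. Let $W'=\{u\in B_g\mid\operatorname{dist}_Z(u,X')\le L\}$. Since $X'\subseteq N_g$, the argument above shows that the paths that last meet $B_g$ outside $W'$ have weight less than $\delta$. The paths that avoid $B_g$ lie in $A_g$. If these have weight at least $\delta$, then (14) finishes the proof. If not, paths of total weight more than $\delta$ contain a subpath from $W$ to $W'$. Since $g$ is good, $\operatorname{dist}_\Gamma(W,W')\le L$. Thus $\operatorname{dist}_Z(X,X')\le3L$. ■

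Proof of Theorem 1: (a) This is Owen's argument [23]. Only (7) and (9) have nonzero constant terms, so strong duality gives $x(N)=\hat c(N)$. Each constraint belongs to one commodity. The only variables shared between commodities are the $\lambda_Y$, and they occur only in (8) and (9), with nonnegative coefficients. Hence deleting the prices of the commodities outside $K(S)$ leaves a feasible dual solution for $S$. Its value is $x(S)$, so $x(S)\le\hat c(S)$. The same argument applies with any coalition in place of $N$.

(b) Putting $y_a=\sum_{Y\ni a}\lambda_Y$ turns a solution of (7)–(10) into a solution of (3) of no greater cost. Thus $\bar c(S)\le\hat c(S)$.

Next let $Y$ be optimal in (1), and give it weight $1$. Send $f^k$ along an $\ell_k$-shortest path in $Y$, and let $L_k<2^J$ be the length of this path. Put $z_k=\omega_kL_k$, and put $\sigma_{kj}=1$ if $2^j\le L_k$ and $\sigma_{kj}=0$ otherwise. Then (9) follows from (4) and (5), and (10) holds because $\sum_{j:\,2^j\le L_k}2^{j-1}\le L_k$. Thus $\hat c(S)\le c(S)$.

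Finally take an optimal solution of (6), and apply Lemma 2 to its weights $\lambda$ to obtain $Z$. Fix $k\in K(S)$, and let $j$ be the least index with $\sigma_{kj}\le1/2$. Put $L=2^{j+1}$ if $j\ge1$, and $L=0$ if $j=0$. By (5), an estimate below $2^j$ implies a distance of at most $L$. For $j=0$ this uses that an estimate below $1$ is $0$. Define

$$R_i=\{u\in C_i\mid\operatorname{dist}^{\ell_k}_Z(O(k),u)\le3iL\}\qquad(0\le i\le6).$$

Suppose that $R_6=\emptyset$. Then $R$ is a cut, and by (9) some $i$ satisfies $\lambda[\mu_i<2^j]\ge1/12$. Lemma 2 gives $\operatorname{dist}^{\ell_k}_Z(R_{i-1},C_i\setminus R_i)\le3L$, which contradicts the definition of $R_i$.

So $Z$ contains a path for $k$ of length at most $18L$. If $j=0$, its routing cost is $0$. If $j\ge1$, then $\sigma_{k,j-1}>1/2$, and (10) gives $z_k\ge\omega_k2^{j-3}$. The routing cost is then at most $36\cdot2^j\omega_k\le288z_k$. Therefore $c(S)\le F(Z)+288\sum_kz_k$. Since $\hat c(S)=\Phi+\sum_kz_k$, this proves (12).

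(c) A commodity has at most $2^{5b}$ cuts, so the dual has polynomially many variables. Apart from polynomially many explicit constraints, it has one constraint for each $Y\subseteq A$:

$$(15)\qquad \sum_{a\in Y}\Big(\sum_k\eta^k_a-F_a\Big)+\sum_{k,j,R}\pi(k,j,R)\,\alpha_Y(k,j,R)\le0,$$

where $\eta^k_a$ is the price of (8). The left side is a sum over the tree vertices $p$. The term of $p$ depends only on the arcs of $Y$ assigned to $p$ and on the $r$ matrices $M_p$.

A *state* of $p$ is a choice of the matrices $I_p$ and $M_p$ for all $\ell\in\mathcal L$. Each entry has $O(h\log(nU))$ possible values. The number of states is therefore at most

$$\big(O(h\log(nU))\big)^{2r\beta^2}=\exp\Big(O\big(rw^2(\log n)^{2/3}\log\log(nU)\big)\Big)=n^{o(1)}.$$

Working upward, we compute for each $p$ and each state the largest sum of the terms in the subtree of $p$. To do so, we enumerate the states of the children and the at most $2^{b^2}$ sets of arcs assigned to $p$. We retain the choices that satisfy the recurrence for $I_p$ and the recurrences for the children's matrices $M$. At the root we require $M_p=I_p$.

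The recurrences determine all matrices from $Y$, so the consistent choices correspond exactly to the sets $Y$. Thus we can maximize the left side of (15) in polynomial time. Now we use the ellipsoid method [15]. If the inequalities of a rational linear program have polynomial encoding length and can be separated in polynomial time, it finds in polynomial time an optimal solution, together with an optimal solution of the dual program of polynomial support. This proves (c). ■

Under the assumptions of (c), the proof of Lemma 2 is also an algorithm. The sets $Z_g$ are found by repeating the sampling of Lemma 1 until it succeeds, and goodness is tested by shortest path computations. We obtain, in expected polynomial time, a network of expected cost $O(\log\log n)\,x(N)$. In particular, directed Steiner forest has a randomized $O(\log\log n)$-approximation on digraphs of bounded treewidth.

## 4 Core of the Largest Lower Bound Game on Planar Networks

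A planar network can have large treewidth. Short directed paths can then take the place of the bags, provided that there are few destinations. We work with the game $c^*$ of (2).

**Theorem 2** *Suppose that $G$ is planar and that the commodities have at most $s$ distinct destinations. Then, for every coalition $S$,*

$$(16)\qquad c(S)\le O\big(\log(rs)+\log\log(nU)\big)\cdot c^*(S).$$

*Thus every core vector of $(N;c^*)$ is stable for $c$ and collects $c(N)$ up to this factor.*

We first treat one origin, one length function and one length bound.

**Lemma 3** *Let $G$ be planar. Fix a weighted family, a node $o$, a length function $\ell$ and a number $L\ge0$. Let $V_0$ be the set of nodes $t$ with $\lambda[\operatorname{dist}^\ell_Y(o,t)\le L]\ge1/2$, and let $\Gamma$ be a sample at rate $\theta$. There is an arc set $Z$, depending on $\Gamma$, such that $\operatorname{dist}^\ell_{\Gamma\cup Z}(o,t)\le4L$ for all $t\in V_0$ and*

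$$\mathbb E\,F(Z)=O(e^{-\theta/160}\log^2n)\,\Phi.$$

Proof: Embed the underlying simple graph in the sphere and add edges to make it a triangulation. The added edges carry no arcs. We call the faces *triangles*.

*Regions.* A *region* is a face of a connected subgraph that contains $o$. It is an open disk bounded by a closed walk, and $o$ is never inside it. For a region $\Pi$, let $A_\Pi$ be the set of arcs whose edges lie inside $\Pi$.

We build a tree of regions whose leaves are the triangles. The boundary walk of each region that is not a leaf will be divided into paths called *sides*. Each side is labelled *near* or *far*. The steps of the walk between successive sides are called *joints*. The root is the sphere with $o$ removed. It has the single near side $\{o\}$ and no joints.

To split a region $\Pi$ with more than one triangle, give each $a\in A_\Pi$ the auxiliary length

$$\frac{F_a}{80\,\Phi(A_\Pi)}+\frac{\ell_a}{L},$$

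where $0/0=0$ and a positive number divided by $0$ is $\infty$. A node inside $\Pi$ is *near* if it can be reached from the boundary by a directed path in $A_\Pi$ of auxiliary length at most $2$. Otherwise it is *far*.

Join the near nodes to the boundary by a shortest path forest. Extend this forest to the far nodes by arbitrary edges inside $\Pi$. After its boundary node, a forest path consists of a *near part* followed by a *far part*, either of which may be empty. The near part is a directed path $Q$ with

$$(17)\qquad F(Q)\le160\,\Phi(A_\Pi),\qquad \ell(Q)\le2L.$$

Cutting $\Pi$ open along the forest leaves a triangulated polygon, whose triangles form a tree of degree at most three. If $\Pi$ has even depth, give each triangle the load $1$. If it has odd depth, let the load of a triangle be the number of joints that border it. Choose a triangle $\tau$ whose removal from this tree leaves components with at most half the load each.

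Add to the boundary the forest paths to the three corners of $\tau$. The region remains a disk. The edges of $\tau$ cut it into $\tau$ and at most three further regions, one for each component. These regions and $\tau$ are the children of $\Pi$. The number of triangles halves every two levels, so the depth is $O(\log n)$.

*There are at most 20 sides.* The corners of $\tau$ divide the enlarged boundary walk into three parts. A child other than $\tau$ is bounded by one of these parts and one edge $uu'$ of $\tau$. Within the added forest, the walk turns back only at a leaf, and each leaf is a corner of $\tau$ that the walk visits once. So the part consists of a subpath of the forest path to $u$, a stretch of the old boundary walk, and a subpath of the forest path to $u'$. Any of the three may be empty.

We cut the stretch at its old joints and keep the old labels. We cut each of the two subpaths into its near and far parts. The resulting pieces are the sides of the child. If the stretch contains $j$ old joints, the child has at most $j+5$ sides, and it has as many joints as sides. These $j$ joints border triangles of the child. By induction, regions of even depth have at most $15$ sides and regions of odd depth have at most $20$, since $15+5=20$ and $20/2+5=15$.

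*A near side carries constant weight.* Put $\delta=1/160$. For $t\in V_0$, fix a triangle $\tau_t$ with corner $t$. In each $Y$ with $\operatorname{dist}_Y(o,t)\le L$, fix an $o$–$t$ path of length at most $L$.

Let $\Pi$ be a proper ancestor of $\tau_t$. Each of the paths meets the boundary of $\Pi$. Let $u_Y$ be its last node on that boundary. After $u_Y$ the path uses only arcs of $A_\Pi$.

Suppose that $u_Y$ lies on a far side, which was created when some ancestor $\Pi'$ was split. The path reaches $u_Y$ from the boundary of $\Pi'$ through $A_{\Pi'}$, with length at most $L$. Since $u_Y$ is far, this forces $F(Y\cap A_{\Pi'})>80\,\Phi(A_{\Pi'})$. The sets $Y$ with this property have weight at most $1/80$.

So the far sides together account for weight at most $1/4$, and some near side $Q$ satisfies $\lambda[u_Y\in Q]\ge1/80$. Order $Q$ by the direction of its arcs, and let $u^*$ be a weighted median of the nodes $u_Y$ on $Q$. Let $Q^-$ be the prefix of $Q$ ending at $u^*$, and $Q^+$ the suffix starting there. Then

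$$(18)\qquad \lambda[\operatorname{dist}_Y(o,Q^-)\le L]\ge\delta,\qquad \lambda[\operatorname{dist}_{Y\cap A_\Pi}(Q^+,t)\le L]\ge\delta.$$

*Repair networks.* By Lemma 1, some subset of $A_\Pi$ of cost $O(\log n)\,\Phi(A_\Pi)$ contains, for every $t$ with $\tau_t$ in $\Pi$, a path of length at most $L$ from the corresponding $Q^+$ to $t$. Let $Z_\Pi$ be this set together with the arcs of all near sides of $\Pi$.

Regions of equal depth are disjoint, so $\sum_\Pi\Phi(A_\Pi)=O(\log n)\,\Phi$. By (17), all near parts ever added to a boundary cost $O(\log n)\,\Phi$ together. An edge lies on the boundary of at most two regions of each depth. Hence

$$(19)\qquad \sum_\Pi F(Z_\Pi)=O(\log^2n)\,\Phi.$$

*The sample.* A leaf is *good* if $\operatorname{dist}_\Gamma(o,t)\le L$ for each of its corners $t\in V_0$. For any other region, consider on each near side the shortest prefix $Q'$ with $\lambda[\operatorname{dist}_Y(o,Q')\le L]\ge\delta$, if there is one. The region is *good* if $\operatorname{dist}_\Gamma(o,Q')\le L$ for all these prefixes. A region is bad with probability at most $20e^{-\theta\delta}$, and the root is always good.

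Let $Z$ be the union of the sets $Z_\Pi$ over the regions that have a bad child. A region has at most four children, so (19) gives the claimed expected cost.

Let $t\in V_0$. If $\tau_t$ is good, we are done. Otherwise let $\Pi$ be its lowest good ancestor, so that $Z_\Pi\subseteq Z$. By (18) and the goodness of $\Pi$, the sample contains a path of length at most $L$ from $o$ to $Q^-$. The set $Z_\Pi$ contains a path of length at most $L$ from $Q^+$ to $t$. It also contains the part of $Q$ between these two paths, which has length at most $2L$ by (17). The total length is at most $4L$. ■

Proof of Theorem 2: Reverse all arcs and commodities, keeping the owners. The game is unchanged, and there are now at most $s$ origins.

Take optimal weights $\lambda_T$ in (2), and give the weight $\lambda_T$ to an optimal network $Y_T$ of each coalition $T$. For $k\in K(S)$, the coalitions containing the owner of $k$ have total weight $1$. Let $\Delta_k$ be the mean of $\operatorname{dist}^{\ell_k}_{Y_T}(O(k),D(k))$ over these coalitions. Then

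$$c^*(S)=\Phi+\sum_{k\in K(S)}\omega_k\Delta_k.$$

Put $L_k=0$ if $2\Delta_k<1$. Otherwise let $L_k$ be the least power of two that is at least $2\Delta_k$. Then $L_k\le4\Delta_k$. By Markov's inequality and the integrality of the lengths,

$$\lambda[\operatorname{dist}^{\ell_k}_Y(O(k),D(k))\le L_k]\ge\tfrac12.$$

The triple $(O(k),\ell_k,L_k)$ takes at most $\nu=O(rs\log(nU))$ values. Apply Lemma 3 to each value, with one common sample at rate $\theta=160\ln(\nu\log_2^2n)$. The union of the sample and all the sets $Z$ has expected fixed cost at most $(\theta+O(1))\Phi$. It routes each $k$ at cost at most $4\omega_kL_k\le16\omega_k\Delta_k$. This proves (16). ■

## 5 Relations among the Bounds

Theorem 1 gives $\bar c\le\hat c\le c^*\le c$. We first use the usual set covering example to show that the terms $w$ and $\log r$ are needed even for $c^*$.

**Proposition 1** *For every integer $m\ge2$ there are instances with one destination, $c(N)\ge m+1$ and $c^*(N)\le2$, of each of the following kinds:*

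*(a) the routing costs are zero and $w\le2m$;*

*(b) the network is planar, $w=2$, $U=1$ and $r\le4^m$.*

Proof: Take $2m$ hubs, each with an arc of fixed cost $1$ to the destination. For each set $E$ of $m$ hubs, take one sender. All costs not mentioned are zero.

For (a), join the sender of $E$ to the hubs in $E$. Bags consisting of all hubs and one other node show that $w\le2m$.

For (b), join every sender to one junction node, and join the junction to every hub. The sender of $E$ has routing cost $m+1$ on the arcs from the junction to the hubs outside $E$. The underlying graph is $K_{2,2m}$ with pendant nodes.

If at most $m$ hub arcs are built, then some $E$ avoids all of their hubs. Its sender is then disconnected in (a) and pays $m+1$ or is disconnected in (b). So $c(N)\ge m+1$. The senders whose sets contain a given hub form a coalition of cost at most $1$. Each sender is in $m$ of these $2m$ coalitions, and each other node has cost $0$ on its own. Thus a stable vector sums to at most $2$. ■

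In these instances $\log\log n=O(\log m)$. So both kinds attain the factor in (12), and those of kind (b) attain the factor in (16), up to a constant. The next example shows that the Lagrangean bound cannot replace $\hat c$ in Theorem 1.

**Proposition 2** *For every integer $m\ge2$ there is a planar instance with $w\le6$, zero routing costs and $n\le4m^m$, such that $c(N)\ge(1-1/e)\,m\,\bar c(N)>0$.*

Proof: Arrange $m^m$ node-disjoint arcs of fixed cost $1$ in a row. Join the head of each to the tail of the next by a free arc. Divide the row into $m$ equal blocks, divide each of these into $m$ equal blocks, and continue down to single costly arcs.

For each block $H$ that was divided, including the whole row, add a commodity with a new origin $s_H$ and a new destination $t_H$. Add free arcs from $s_H$ to the first node of each of its sub-blocks $H_1,\dots,H_m$, and from the last node of each $H_i$ to $t_H$.

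Drawing the origins above the row and the destinations below it shows that the graph is planar. For each $H$ and $i$, form a bag from $s_H$, $t_H$, the two ends of $H$, the two ends of $H_i$, and the first node of $H_{i+1}$ if $i<m$. Join the bags of $H$ in a path, and attach the path of $H_i$, if it has one, to the $i$th bag. This shows that $w\le6$.

Each commodity can send $1/m$ through each of its sub-blocks. So $y_a=1/m$ on the costly arcs is feasible in (3), and $\bar c(N)\le m^{m-1}$. Every $s_H$–$t_H$ path contains a whole sub-block $H_i$. In particular $\bar c(N)\ge1$. By induction on $j$, a feasible network omits at most $(m-1)^j$ costly arcs of a block that has $m^j$ of them. Hence $c(N)\ge m^m-(m-1)^m\ge(1-1/e)m^m$. ■

On these instances the allocation of [17] collects an $O(\log\log n/\log n)$ fraction of the cost. The allocation (11) collects an $\Omega(1/\log\log n)$ fraction.

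## 6 Concluding Remarks

We have replaced the Lagrangean game by a totally balanced game that dominates it and has a guarantee with respect to the true costs. The dependence of the guarantee on the treewidth and on the number of routing cost vectors is best possible up to a constant factor. It improves on the general logarithmic guarantee whenever $w+\log r=o(\log n)$, and by Proposition 1 some such restriction is necessary.

Three questions remain open. We do not know whether the term $\log\log n$ is needed in (12). We have no polynomial algorithm for the allocation of Theorem 2. We also do not know whether a sublogarithmic guarantee holds for planar networks with arbitrarily many origins and destinations.

## References

[1] B. Aronov, E. Ezra and M. Sharir, "Small-Size ε-Nets for Axis-Parallel Rectangles and Boxes," *SIAM Journal on Computing*, Vol. 39 (2010) pp. 3248–3282.

[2] H. L. Bodlaender and T. Hagerup, "Parallel Algorithms with Optimal Speedup for Bounded Treewidth," *SIAM Journal on Computing*, Vol. 27 (1998) pp. 1725–1746.

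[3] A. Caprara and A. N. Letchford, "New Techniques for Cost Sharing in Combinatorial Optimization Games," *Mathematical Programming*, Vol. 124 (2010) pp. 93–118.

[4] P. Chalermsook, S. Das, B. Laekhanukit and D. Vaz, "Beyond Metric Embedding: Approximating Group Steiner Trees on Bounded Treewidth Graphs," *Proceedings of SODA* (2017).

[5] B. Chazelle and J. Friedman, "A Deterministic View of Random Sampling and its Use in Geometry," *Combinatorica*, Vol. 10 (1990) pp. 229–249.

[6] C. Chekuri and R. Jain, "A Polylogarithmic Approximation for Directed Steiner Forest in Planar Digraphs," arXiv:2410.17403 (2024).

[7] C. Chekuri and R. Jain, "Length-Constrained Network Design in Planar Digraphs," arXiv:2607.25811 (2026).

[8] C. Chekuri, R. Jain, S. Kulkarni, D. W. Zheng and W. Zhu, "From Directed Steiner Tree to Directed Polymatroid Steiner Tree in Planar Graphs," *Proceedings of ESA* (2024).

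[9] V. Chvátal, "A Greedy Heuristic for the Set-Covering Problem," *Mathematics of Operations Research*, Vol. 4 (1979) pp. 233–235.

[10] A. Filtser and H. Le, "Low Treewidth Embeddings of Planar and Minor-Free Metrics," *Proceedings of FOCS* (2022).

[11] Z. Friggstad and R. Mousavi, "An O(log k)-Approximation for Directed Steiner Tree in Planar Graphs," arXiv:2302.04747 (2023).

[12] A. M. Geoffrion, "Lagrangean Relaxation for Integer Programming," *Mathematical Programming Study*, Vol. 2 (1974) pp. 82–114.

[13] I. Gholami and M. Hajiaghayi, "Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap," arXiv:2611.06894 (2026).

[14] M. X. Goemans and M. Skutella, "Cooperative Facility Location Games," *Journal of Algorithms*, Vol. 50 (2004) pp. 194–214.

[15] M. Grötschel, L. Lovász and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization," Springer-Verlag (1988).

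[16] J. Könemann, S. Leonardi, G. Schäfer and S. H. M. van Zwam, "A Group-Strategyproof Cost Sharing Mechanism for the Steiner Forest Game," *SIAM Journal on Computing*, Vol. 37 (2008) pp. 1319–1341.

[17] M. Kubo and H. Kasugai, "On the Core of the Network Design Game," *Journal of the Operations Research Society of Japan*, Vol. 35 (1992).

[18] H. Le, L. Milenković, S. Solomon and C. Than, "Tree-Like Shortcuttings of Trees," arXiv:2510.14918 (2025).

[19] S. Li and B. Laekhanukit, "Polynomial Integrality Gap of Flow LP for Directed Steiner Tree," *Proceedings of SODA* (2022).

[20] L. Liu, X. Qi and Z. Xu, "Computing Near-Optimal Stable Cost Allocations for Cooperative Games by Lagrangian Relaxation," *INFORMS Journal on Computing*, Vol. 28 (2016) pp. 687–702.

[21] N. Megiddo, "Cost Allocation for Steiner Trees," *Networks*, Vol. 8 (1978) pp. 1–6.

[22] R. Meir, Y. Bachrach and J. S. Rosenschein, "Minimal Subsidies in Expense Sharing Games," *Proceedings of SAGT* (2010).

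[23] G. Owen, "On the Core of Linear Production Games," *Mathematical Programming*, Vol. 9 (1975) pp. 358–370.

[24] A. Tamir, "On the Core of Network Synthesis Games," *Mathematical Programming*, Vol. 50 (1991) pp. 123–135.

[25] M. Thorup, "Compact Oracles for Reachability and Approximate Distances in Planar Digraphs," *Journal of the ACM*, Vol. 51 (2004) pp. 993–1024.
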